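# A Short Proof of Non-Identification in a Binary Choice Panel Data Model with a Predetermined Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the binary choice panel data model with a predetermined binary covariate, in which heterogeneity and feedback are both unrestricted. Bonhomme, Dano, and Graham (2023) showed that, under a linear independence condition, the coefficient $\theta$ is not point-identified in a panel of any fixed length. We give a short, direct proof. For each coefficient close to $\theta$ we construct a model that generates the same data, by solving three linear equations in three unknowns after each history. The proof needs neither derivatives nor the regularity assumption of the original. It also shows that the identified set contains an interval around $\theta$, even when the marginal distribution of the individual effect is known.

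## 1 Introduction

Covariates in panel data often react to earlier outcomes. Such *feedback* is incompatible with strict exogeneity, and leads researchers to assume only that covariates are *predetermined*. In binary choice models the change has serious consequences for identification.

With a strictly exogenous covariate, two periods identify the logit coefficient (Rasch, 1960; Andersen, 1970). Chamberlain (2023), in work dating from 1993, found that identification can fail in a two-period logit model with a lagged outcome. Bonhomme, Dano, and Graham (2023), henceforth BDG, proved a negative result for panels of every length. Let $F$ be the distribution function of the shocks and $\alpha$ the individual effect. If feedback is unrestricted, and $1$, $F(\alpha)$, and $F(\theta+\alpha)$ are linearly independent, then $\theta$ is not point-identified.

BDG argue by contradiction. They assume that the Jacobian of the choice probabilities has locally constant rank, as in Rothenberg (1971), and invoke a theorem of Bekker and Wansbeek (2001) on the identification of subvectors. A projection then produces a non-zero moment function. One backward induction derives the restrictions that this function satisfies, and a second shows that they force it to vanish.

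Later work has developed this approach. Bonhomme, Dano, and Graham (2025) characterize the moment functions that are robust to feedback and heterogeneity in general nonlinear models. Shin (2025) uses the non-existence of such functions to obtain a negative result for logit models with Markovian feedback. In a different direction, Botosaru, Loh, and Muris (2026) characterize identified sets when $F$ is unspecified. Bonhomme (2025) surveys the area.

In this paper we prove BDG's theorem by constructing the observationally equivalent models. The idea is that the next period's covariate and outcome have only three free probabilities given the past, and these are affine in that period's feedback probabilities. The linear independence condition says that we can move all three at will. We can therefore offset a small change in $\theta$ one period at a time. The proof consists of one forward induction and Cramer's rule.

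We borrow two ingredients. The linear independence condition is BDG's. The device of inverting a matrix built on finitely many support points, and keeping the solution positive by continuity, is due to Chamberlain (2010); see also Johnson (2004). Chamberlain applies it to the heterogeneity distribution, matching all outcome sequences at once. We apply it to the feedback process, one history at a time, so that three support points are enough for any number of periods. We are not aware of an earlier proof of the theorem along these lines.

Section 2 sets out the model and Section 3 states the theorem. Section 4 records two by-products of the construction, and Section 5 concludes. The proof of the theorem is in Appendix A and relies on no outside result beyond linear algebra.

## 2 The model

We use BDG's notation. A unit $i$ is observed for $T\geq 2$ periods, and $z^t=(z_1,\ldots,z_t)$ and $z^{2:T}=(z_2,\ldots,z_T)$ for any sequence $z$. The outcome $Y_{it}$ and the covariate $X_{it}$ take values in $\{0,1\}$, and

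$$\Pr(Y_{it}=1\mid Y_i^{t-1},X_i^t,\alpha_i)=F(\theta X_{it}+\alpha_i),\qquad t=1,\ldots,T.$$

Here $\theta\in\Theta\subset\mathbb R$, the individual effect $\alpha_i$ lies in $\mathcal S\subset\mathbb R$, and $F$ is a known continuous distribution function. (BDG take $F$ to be differentiable.)

Two components of the model are unrestricted. The first is the *heterogeneity distribution* $\pi=(\pi_0,\pi_1)$, where $\pi_{x_1}$ is the density of $\alpha_i$ given $X_{i1}=x_1$ with respect to a measure $\mu$ on $\mathcal S$. The second is the *feedback process* $G$, with elements

$$G^t_{y^{t-1},x^{t-1}}(\alpha)=\Pr(X_{it}=1\mid Y_i^{t-1}=y^{t-1},X_i^{t-1}=x^{t-1},\alpha_i=\alpha),\qquad t=2,\ldots,T.$$

Given $X_{i1}=x_1$, the probability of observing $(y^T,x^{2:T})$ is

$$
\begin{aligned}
Q_{x_1}(y^T,x^{2:T};\theta,\pi,G)=\int_{\mathcal S}&\prod_{t=1}^T F(\theta x_t+\alpha)^{y_t}[1-F(\theta x_t+\alpha)]^{1-y_t}\\
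&\times\prod_{t=2}^T G^t_{y^{t-1},x^{t-1}}(\alpha)^{x_t}[1-G^t_{y^{t-1},x^{t-1}}(\alpha)]^{1-x_t}\,\pi_{x_1}(\alpha)\,d\mu(\alpha).
\end{aligned}
\tag{1}
$$

Let $Q(\theta,\pi,G)$ collect these probabilities for both values of $x_1$. When the population parameter is $(\theta,\pi,G)$, the *identified set* is

$$\Theta^I=\left\{\widetilde\theta\in\Theta:\ Q(\widetilde\theta,\widetilde\pi,\widetilde G)=Q(\theta,\pi,G)\text{ for some }(\widetilde\pi,\widetilde G)\right\},$$

and $\theta$ is *point-identified* if $\Theta^I=\{\theta\}$.

## 3 Failure of point-identification in $T$-period panels

### 3.1 Assumptions and result

We keep the first two of BDG's three assumptions, and spell out what it means for the parameters to be interior.

**Assumption 1.** *$\mathcal S$ is a known finite set and $\mu$ is the counting measure.*

**Assumption 2.** *$\theta$ is an interior point of $\Theta$. For all $\alpha\in\mathcal S$ and $x\in\{0,1\}$, we have $\pi_x(\alpha)>0$ and $0<F(\theta x+\alpha)<1$. Every feedback probability $G^t_{y^{t-1},x^{t-1}}(\alpha)$ lies in $(0,1)$.*

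**Theorem 1.** *Let $T\geq2$ and let Assumptions 1 and 2 hold. If $1$, $F(\alpha)$, and $F(\theta+\alpha)$ are linearly independent functions on $\mathcal S$, then $\Theta^I$ contains an open interval around $\theta$. In particular, $\theta$ is not point-identified.*

Theorem 1 contains BDG's main result, their Corollary 3. That corollary assumes in addition that the Jacobian of $Q$ has locally constant rank, and concludes only that $\Theta^I\neq\{\theta\}$.

To see where the three functions come from, consider the units that share a given past. The distribution of their next pair $(X_{it},Y_{it})$ is determined by the probabilities of the events

$$\{X_{it}=1\},\qquad\{X_{it}=1,Y_{it}=1\},\qquad\{X_{it}=0,Y_{it}=1\}.$$

Raising the feedback probability of type $\alpha$ changes these probabilities in the direction $(1,F(\theta+\alpha),-F(\alpha))$. Under linear independence, three types supply directions that span $\mathbb R^3$, so any small discrepancy can be removed. The adjustment alters the mix of types who reach later histories, but that is one more small discrepancy, which the next period's feedback removes in turn.

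**Remark 1.** Suppose that $q=\Pr(X_{i1}=1)$ lies in $(0,1)$. The models constructed in Appendix A all have the population marginal distribution of $\alpha_i$, namely $q\pi_1+(1-q)\pi_0$. Hence Theorem 1 continues to hold if this marginal distribution is known.

### 3.2 The logit model

Let $F(u)=e^u/(1+e^u)$, let $\theta\neq0$, and let $\mathcal S$ have at least three points. We check linear independence as BDG do. Suppose that $AF(\theta+\alpha)+BF(\alpha)+C=0$ on $\mathcal S$. Clearing denominators shows that the polynomial

$$Ae^\theta z(1+z)+Bz(1+e^\theta z)+C(1+z)(1+e^\theta z),$$

of degree at most two, vanishes at $z=e^\alpha$ for every $\alpha\in\mathcal S$. It is therefore identically zero. Setting $z=0$ gives $C=0$, setting $z=-1$ then gives $B=0$, and so $A=0$. Theorem 1 thus yields the following version of BDG's Corollary 4.

**Corollary 1.** *In the logit model with $T\geq2$, let Assumptions 1 and 2 hold, with $\theta\neq0$ and at least three points in $\mathcal S$. Then $\Theta^I$ contains an open interval around $\theta$.*

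## 4 Two by-products

### 4.1 Average partial effect

BDG report numerical bounds on the average partial effect

$$\Delta=\mathbb E[F(\theta+\alpha_i)-F(\alpha_i)].$$

By Remark 1, the model that we construct for $\widetilde\theta$ has average partial effect $\mathbb E[F(\widetilde\theta+\alpha_i)-F(\alpha_i)]$, where the expectation is still taken under the population distribution of $\alpha_i$. If $F$ is strictly increasing, this is a continuous and strictly increasing function of $\widetilde\theta$. This proves the next corollary.

**Corollary 2.** *Let the conditions of Theorem 1 hold, with $F$ strictly increasing and $0<\Pr(X_{i1}=1)<1$. Then the identified set of $\Delta$ contains an open interval around its population value.*

### 4.2 Continuous heterogeneity

Finite support is not essential. Appendix B shows that it can be dropped by changing the form of the adjustment to the feedback process.

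**Proposition 1.** *Let $T\geq 2$, let $\mu$ be a $\sigma$-finite measure on a Borel set $\mathcal S\subset\mathbb R$, and let Assumption 2 hold. If no non-trivial linear combination of $1$, $F(\alpha)$, and $F(\theta+\alpha)$ vanishes $\mu$-almost everywhere, then $\Theta^I$ contains an open interval around $\theta$.*

For example, let $\mu$ be the Lebesgue measure on $\mathbb R$, let $F$ be strictly increasing, and let $\theta\neq0$. A combination $AF(\theta+\alpha)+BF(\alpha)+C$ that vanishes almost everywhere vanishes everywhere, by continuity. As BDG observe, letting $\alpha\to\pm\infty$ gives $C=0$ and $B=-A$, and strict monotonicity then gives $A=0$. Proposition 1 therefore covers logit and probit models with normally distributed effects.

## 5 Conclusion

Unrestricted feedback supplies, after every history, enough free parameters to fit the next period's data. Under linear independence, this observation alone shows that $\theta$ is not point-identified.

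The argument is local. It gives no width for the identified set, and is consistent with the narrow sets that BDG compute by extending the linear programming method of Honoré and Tamer (2006). It also lets the feedback depend on $\alpha_i$ and on the entire past, so it does not apply when feedback is required to be homogeneous or Markovian.

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society, Series B* 32, 283–301.

Bekker, P., and T. Wansbeek (2001). Identification in parametric models. In B. Baltagi (ed.), *A Companion to Theoretical Econometrics*. Blackwell.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Dano, and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

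Bonhomme, S., K. Dano, and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Botosaru, I., I. Loh, and C. Muris (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* 78, 159–168.

Chamberlain, G. (2023). Identification in dynamic binary choice models. Cemmap working paper CWP16/23.

Honoré, B. E., and E. Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica* 74, 611–629.

Johnson, E. G. (2004). Identification in discrete choice models with fixed effects. Working paper, Bureau of Labor Statistics.

Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research.

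Rothenberg, T. J. (1971). Identification in parametric models. *Econometrica* 39, 577–591.

Shin, S. (2025). Sufficient statistics for Markovian feedback process and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816.

# APPENDIX

## A Proof of Theorem 1

**Notation.** A *history* is a sequence $h=(x_1,y_1,\ldots,x_t,y_t)$ of $t$ periods, $0\leq t\leq T$. For $1\leq t<T$, write $G_h=G^{t+1}_{y^t,x^t}$. To treat the first period like the others, fix any $q\in(0,1)$, let $\Pr(X_{i1}=1)=q$, and define for the empty history

$$p_\varnothing=q\pi_1+(1-q)\pi_0,\qquad G_\varnothing=q\pi_1/p_\varnothing .$$

The joint probability $p_h(\alpha)$ of history $h$ and type $\alpha$ then satisfies

$$p_{h,x,y}(\alpha)=p_h(\alpha)\,G_h(\alpha)^x[1-G_h(\alpha)]^{1-x}\,F(\theta x+\alpha)^y[1-F(\theta x+\alpha)]^{1-y}.\tag{A1}$$

By Assumption 2, $0<G_h<1$ and $p_h>0$. Let $P_h=\sum_\alpha p_h(\alpha)$.

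For $\widetilde\theta$ near $\theta$ we will choose functions $\widetilde G_h:\mathcal S\to(0,1)$, in order of the length of $h$. We set $\widetilde p_\varnothing=p_\varnothing$, and define $\widetilde p_h$ by (A1) with $(\widetilde\theta,\widetilde G)$ in place of $(\theta,G)$. Call $h$ *matched* if $\sum_\alpha\widetilde p_h(\alpha)=P_h$ for all $\widetilde\theta$ near $\theta$, and $\widetilde p_h\to p_h$ as $\widetilde\theta\to\theta$. The empty history is matched.

**Induction step.** Let $h$ be a matched history of fewer than $T$ periods. We choose $\widetilde G_h$ so that its four extensions $(h,x,y)$ are matched.

By linear independence, the matrix with columns $v(\alpha)=(1,F(\theta+\alpha),-F(\alpha))'$, $\alpha\in\mathcal S$, has rank three. Pick $a_1,a_2,a_3\in\mathcal S$ whose columns are linearly independent. Set $\widetilde G_h=G_h$ at all other points, and let the three values $\widetilde G_h(a_k)$ solve

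$$
\begin{aligned}
\sum_\alpha\widetilde p_h(\alpha)\,\widetilde G_h(\alpha)&=P_{h,1,0}+P_{h,1,1},\\
\sum_\alpha\widetilde p_h(\alpha)\,\widetilde G_h(\alpha)\,F(\widetilde\theta+\alpha)&=P_{h,1,1},\\
\sum_\alpha\widetilde p_h(\alpha)\,[1-\widetilde G_h(\alpha)]\,F(\alpha)&=P_{h,0,1}.
\end{aligned}
\tag{A2}
$$

This is a $3\times3$ linear system. As $\widetilde\theta\to\theta$, its coefficients and constants converge to those of the same system with $(\theta,p_h)$ in place of $(\widetilde\theta,\widetilde p_h)$. The limit system is non-singular, because its columns are $p_h(a_k)v(a_k)$, and $G_h$ solves it, by (A1). By Cramer's rule, (A2) has a unique solution for $\widetilde\theta$ near $\theta$, and $\widetilde G_h\to G_h$. Hence $0<\widetilde G_h<1$ for $\widetilde\theta$ near $\theta$, and $\widetilde p_{h,x,y}\to p_{h,x,y}$ by (A1).

Equations (A2) say that $(h,1,1)$, $(h,1,0)$, and $(h,0,1)$ have their population probabilities. So does $(h,0,0)$, since the four probabilities add up to $\sum_\alpha\widetilde p_h(\alpha)=P_h$. All four extensions are therefore matched.

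**Conclusion.** By induction every history is matched. There are finitely many histories, so a single open interval around $\theta$, contained in $\Theta$, serves for all of them. For $\widetilde\theta$ in this interval, let

$$\widetilde\pi_1=p_\varnothing\widetilde G_\varnothing/q,\qquad\widetilde\pi_0=p_\varnothing(1-\widetilde G_\varnothing)/(1-q).$$

These are probability distributions, because the first line of (A2) at $h=\varnothing$ reads $\sum_\alpha p_\varnothing(\alpha)\widetilde G_\varnothing(\alpha)=q$. They also satisfy $q\widetilde\pi_1+(1-q)\widetilde\pi_0=p_\varnothing$, as stated in Remark 1.

Finally, take a history $h$ of $T$ periods and divide $\sum_\alpha\widetilde p_h(\alpha)=P_h$ by $q^{x_1}(1-q)^{1-x_1}$. By (1) and (A1), this gives

$$Q_{x_1}(y^T,x^{2:T};\widetilde\theta,\widetilde\pi,\widetilde G)=Q_{x_1}(y^T,x^{2:T};\theta,\pi,G).$$

Hence $\widetilde\theta\in\Theta^I$. $\qquad\blacksquare$

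## B Proof of Proposition 1

Follow Appendix A, replacing sums over $\alpha$ by integrals with respect to $\mu$ and reading $\widetilde p_h\to p_h$ pointwise. Only the choice of $\widetilde G_h$ changes. We now take

$$\widetilde G_h=G_h+G_h(1-G_h)\,v'\lambda,\qquad\lambda\in\mathbb R^3.$$

Then (A2) is a $3\times3$ linear system in $\lambda$. Since $0\leq\widetilde p_h\leq p_\varnothing$, dominated convergence shows that its coefficients and constants converge, as $\widetilde\theta\to\theta$, to those of the same system with $(\theta,p_h)$ in place of $(\widetilde\theta,\widetilde p_h)$.

The limit system is solved by $\lambda=0$, and its matrix is

$$\int_{\mathcal S}p_h\,G_h(1-G_h)\,vv'\,d\mu .$$

This matrix is positive definite, because $p_hG_h(1-G_h)>0$ and no non-trivial combination of the entries of $v$ vanishes almost everywhere. Hence (A2) has a unique solution for $\widetilde\theta$ near $\theta$, and $\lambda\to0$.

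As $v$ is bounded, $\widetilde G_h\to G_h$, and $|v'\lambda|<1$ on all of $\mathcal S$ for $\widetilde\theta$ near $\theta$. It follows that

$$\widetilde G_h=G_h[1+(1-G_h)v'\lambda]>0,\qquad 1-\widetilde G_h=(1-G_h)[1-G_hv'\lambda]>0 .$$

The rest of the proof is unchanged. $\qquad\blacksquare$
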